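\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf How far spare capacity travels in a cascade system with identical servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cascade of $k$ single-server stations, in which an empty station takes one customer from the station above it when the queue there exceeds a fixed threshold. Arrivals are Poisson, and all service times are exponential with mean one. The last station has a fixed load less than one, and every other station has load $\lambda$. For $\lambda=1$, we prove that the effective traffic intensity at distance $n$ from the last station is $1-n^{-2+o(1)}$. For $\lambda=1-\delta$, the stationary mean queue length per station is $\min(k^{2},\delta^{-2/3})^{1+o(1)}$ as this minimum grows. For $\lambda=1+\delta$, the longest stable cascade has $\delta^{-1/3+o(1)}$ stations as $\delta\downarrow0$. These exponents are determined by the capacity wasted when two neighbouring queues are short at the same time. The main step is a bound on the probability of this event which depends only subpolynomially on the number of stations.
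\end{abstract}

\section{Introduction}

We study how spare service capacity spreads along a cascade system. This system has single-server stations $1,2,\ldots,k$, each with its own arrivals. When station $i$ holds more than $c\ge1$ of its own customers and station $i+1$ is empty, one waiting customer moves to station $i+1$. It is served there only while that station has no customer of its own. Thus a server with time to spare helps the station above it, which gains some spare time and helps the next one. Our question is how far this relay carries.

The natural measure is the effective traffic intensity $\rho_i^*$, the stationary probability that station $i$ has a customer of its own. Miyazawa and Morozov \cite{MM23} characterize stability in terms of these numbers, following earlier work in \cite{DM,MS}. Their criterion is explicit for $k=2$. For general $k$, computable conditions were conjectured in \cite{MM22} and disproved by Kim and Kim \cite{KK}. These works do not determine how $\rho_i^*$ varies along a long cascade.

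In this paper, we answer the question for Poisson arrivals and exponential service times, all with mean one. Let station $k$ have a fixed arrival rate less than one, let all other stations have arrival rate $\lambda$, and put $q_n=1-\rho^*_{k-n}$. We prove the following.
\begin{itemize}
\item If $\lambda=1$, then $q_n=n^{-2+o(1)}$. If no capacity were wasted on the way, $q_n$ would not decay at all.
\item If $\lambda=1-\delta$ and $k\ge\delta^{-1/3}$, then the mean queue length per station is $\delta^{-2/3+o(1)}$ as $\delta\downarrow0$. For an isolated station, it is of order $\delta^{-1}$.
\item If $\lambda=1+\delta$, then the longest stable cascade has $\delta^{-1/3+o(1)}$ stations. The total capacity would allow order $\delta^{-1}$ stations.
\end{itemize}
In each case, one bound holds with the exact exponent, and the other holds with an arbitrarily small loss in the exponent.

Behind these results is the flow balance $q_{n+1}=q_n+1-\lambda-v_n$, where $v_n$ is the capacity wasted at station $k-n$. Waste occurs only when two neighbouring queues are both short, and the exponents above are those obtained by putting $v_n\approx q_n^{3/2}$. The power $3/2$ comes from a reflected Brownian motion in a quadrant. Our test functions are variants of those of Varadhan and Williams \cite{VW}; similar functions are used for reflected random walks in \cite{AIM}.

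Test functions suffice to bound the waste from below. The upper bound is harder, because a burst of help from many stations may empty two neighbouring queues together, and the test functions lose a constant factor at every station. Our main technical contribution is to remove this exponential loss. We write sums of queue lengths as maxima of a random field over monotone staircases. Normalized maxima of this kind diverge, by a theorem of Dudley \cite{Dud}, which is quantified in the work on up-right matching \cite{LS,Shor}. The divergence forces an optimal staircase to be nearly straight on most scales, and then only boundedly many stations matter. The comparison of an optimal curve with a straight one, scale by scale, is also used for related white-noise problems in \cite{COP,OPW}.

The paper has six sections. Section~2 introduces a reflection map and states the key estimate. Section~3 describes the cascade system and presents Theorem~\ref{thr:main} for $\lambda\le1$, which is proved in Section~4. Overloaded systems are treated in Section~5, and Section~6 discusses the assumptions. The key estimate is proved in the appendix.

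\section{Reflection map and its corner probability}

We first consider an ideal cascade, in which unused capacity is passed upward until some station needs it. It is described by a triangular case of the reflection map of \cite{HR}. Throughout, $C$ denotes a finite positive constant which may change from line to line.

\begin{definition}
Let $x=(x_1,\ldots,x_m)$ be right-continuous with left limits, and let $x(0)\ge0$. Put $Y_{m+1}=0$ and, for $i=m,\ldots,1$,
\[
Y_i(t)=\sup_{r\le t}\big(Y_{i+1}(r)-x_i(r)\big)^+,\qquad Z_i=x_i-Y_{i+1}+Y_i .
\]
We write $Z=\Gamma(x)$.
\end{definition}

\begin{lemma}\label{lem:map}
{\rm(i)} If $x(0)=0$, then
\begin{equation}\label{eq:sup}
\sum_{i=j}^mZ_i(t)=\sup_{0\le s_j\le\cdots\le s_m\le t}\ \sum_{i=j}^m\big(x_i(t)-x_i(t-s_i)\big).
\end{equation}
{\rm(ii)} If each $x_i-x_i'$ is nonnegative and nondecreasing, then $\Gamma(x)\ge\Gamma(x')$.\\
{\rm(iii)} For $\sigma\ge0$, $\Gamma(x)(\sigma+\cdot)\ge\Gamma\big(x(\sigma+\cdot)-x(\sigma)\big)$.
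\end{lemma}

\begin{proof}
The left side of \eqref{eq:sup} is $\sum_{i\ge j}x_i(t)+Y_j(t)$, and iterating the definition of $Y_j$ gives (i). For $m=1$, (ii) is a standard property of one-dimensional reflection, which also says that $Y_1'-Y_1$ is nondecreasing. Hence (ii) follows by induction from $i=m$ to $1$. The left side of (iii) is the image under $\Gamma$ of $Z(\sigma)+x(\sigma+\cdot)-x(\sigma)$, so (iii) follows from (ii).
\end{proof}

We will use two classical results.

\begin{proposition}[Dudley \cite{Dud}]\label{pro:dudley}
White noise on $[0,1]^2$ is unbounded on the subgraphs of monotone functions. That is, its supremum has infinite mean over any countable family of such sets which is dense for the area of the symmetric difference.
\end{proposition}

\begin{proposition}[\cite{KMT}; see Section 7.5 of \cite{EK}]\label{pro:kmt}
A unit rate Poisson process $\Pi$ can be coupled with a standard Brownian motion $B$ so that, for $T\ge2$ and $u\ge0$,
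\[
\PP\Big(\sup_{s\le T}|\Pi(s)-s-B(s)|>C\log T+u\Big)\le Ce^{-u/C}.
\]
\end{proposition}

The next proposition is the key to our approach.

\begin{proposition}\label{pro:corner}
Let $m\ge2$, and let $X_1,\ldots,X_m$ be independent, where $X_i$ is the difference of independent Poisson processes with rates $1-\theta_i\ge0$ and $1$. Let $x_i$ be any step processes on the same probability space with $x_i(0)=0$ and $|x_i-X_i|\le1$, and let $Z=\Gamma(x)$. If $p>0$, $\sum_i|\theta_i|\le p$ and $t\ge9m/p^2$, then, for $c\ge0$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:corner}
\PP\big(Z_1(t)+Z_2(t)\le c\big)\le Cm^{\eps}p^{3/2-\eps},
\end{equation}
where $C$ depends only on $c$ and $\eps$.
\end{proposition}

This proposition is proved in the appendix. Note that $x-X$ may depend on $X$ in an arbitrary way.

\section{Cascade system with identical servers}

We use the $k$-station system of \cite[Section 5]{MM23}. Customers arriving at station $i$ from the outside are of class $i$, and $Q_i(t)$ is their number at that station. Whenever $i<k$, $Q_i>c$ and station $i+1$ holds no customer at all, one waiting customer moves there at once. We call it a guest, and denote the number of such guests by $Q_{i|i+1}(t)\in\{0,1\}$, with $Q_{k|k+1}=0$. Class-$(i+1)$ customers have preemptive priority over the guest. Every customer leaves when its service is completed.

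\begin{assumption}\label{ass:model}
{\rm(a)} The arrival processes are independent Poisson processes with rates $\lambda_1=\cdots=\lambda_{k-1}=\lambda$ and $\lambda_k=\lambda_*\in(0,1)$. {\rm(b)} All service times, including those of guests, are independent and exponential with mean one. {\rm(c)} All stations use the same integer threshold $c\ge1$.
\end{assumption}

The queue lengths form an irreducible Markov chain on the states reachable from the empty state. The system is called stable if this chain is positive recurrent. In that case, variables without a time argument have the stationary distribution, and we define
\[
q_n=1-\rho^*_{k-n}=\PP(Q_{k-n}=0),\qquad v_n=\PP(Q_{k-n}=Q_{k-n-1|k-n}=0),
\]
for $n\le k-1$ and $n\le k-2$, respectively. These numbers do not depend on $k$, because $(Q_i,Q_{i|i+1})_{i\ge j}$ is not affected by stations $1,\ldots,j-1$.

\begin{lemma}\label{lem:basic}
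Under Assumption~\ref{ass:model}, suppose that the $k$-station system is stable. Then {\rm(i)} the $(k+1)$-station system is stable if and only if $\lambda<1+q_{k-1}$, and {\rm(ii)}
\begin{equation}\label{eq:flow}
q_{n+1}=q_n+1-\lambda-v_n,\qquad 0\le n\le k-2 .
\end{equation}
\end{lemma}

Part (i) is Theorem 5.1 of \cite{MM23} for our parameters (see also \cite{KK}). Part (ii) holds because customers arriving at station $k-n-1$ are served there at rate $1-q_{n+1}$, and as guests at rate $q_n-v_n$. By (i), the system is stable for every $k$ if $\lambda\le1$. We can now state the main result.

\begin{theorem}\label{thr:main}
Under Assumption~\ref{ass:model}, let $\lambda=1-\delta$ with $0\le\delta\le1/2$, and put $h_n=\min(n^2,\delta^{-2/3})$, where $h_n=n^2$ if $\delta=0$. For $\eps>0$, $k\ge2$ and $1\le n\le k-1$,
\begin{align}
C_\eps^{-1}h_n^{-1-\eps}&\le 1-\rho^*_{k-n}\le Ch_n^{-1},\label{eq:main1}\\
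C^{-1}h_k&\le\frac1k\sum_{i=1}^k\E Q_i\le C_\eps h_k^{1+\eps}.\label{eq:main2}
\end{align}
Here $C$ depends only on $c$, and $C_\eps$ depends only on $c$, $\lambda_*$ and $\eps$.
\end{theorem}

\begin{remark}
The bound on the flow of guests in \cite[Lemma 5.1]{MM23} amounts to $v_n\ge0$. For $\lambda=1$, it gives $q_n\le1-\lambda_*$. By contrast, the upper bound in \eqref{eq:main1} decays and does not involve $\lambda_*$. However lightly the last station is loaded, at most order $n^{-2}$ of its capacity travels a distance $n$.
\end{remark}

\section{System dynamics and proof of Theorem~\ref{thr:main}}

We first construct the system from Poisson processes, together with a reference system which dominates it.

\subsection{Dynamics of the cascade and of a reference system}

Start the system empty. Let $A_i$ be the arrival process at station $i$, and let $N_i$ be independent unit rate Poisson processes. At a point of $N_i$, the customer in service at station $i$, if any, departs. Let $U_i$ count the points $t$ of $N_i$ with $Q_i(t-)=0$, and let $H_i$ count the departures of guests from station $i+1$, with $H_k=0$. Then
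\begin{equation}\label{eq:dyn}
Q_i=x_i-H_i+U_i,\qquad\text{where } x_i=A_i-N_i-Q_{i|i+1}.
\end{equation}
At each time $t$, $Q_i(t)$ and the jump $\Delta U_i(t)$ are the positive and negative parts of $Q_i(t-)+\Delta x_i(t)-\Delta H_i(t)$.

Fix a block of $m$ consecutive stations $i_0,\ldots,i_1$, and numbers $\theta_i\le1-\lambda_i$ for these stations. The reference system cuts off the help from below the block and raises the arrival rates to $1-\theta_i$. Namely, let $\wt x_i=x_i+A_i'$, where the $A_i'$ are further independent Poisson processes with rates $1-\lambda_i-\theta_i$. Put $\wt U_{i_1+1}=0$. For $i=i_1,\ldots,i_0$, define the following processes jump by jump, starting from zero.
\begin{itemize}
\item A point $t$ of $\wt U_{i+1}$ is counted by $\wt H_i$ if $\wt Q_i(t-)>c$, and by $\wt V_i$ otherwise.
\item $\wt Q_i(t)$ and $\Delta\wt U_i(t)$ are the positive and negative parts of $\wt Q_i(t-)+\Delta\wt x_i(t)-\Delta\wt H_i(t)$.
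\end{itemize}
Thus $\wt V_i$ counts wasted offers of help, and
\begin{equation}\label{eq:ref}
\wt Q=\Gamma(\wt x+\wt V),\qquad \sum_i\wt Q_i=\sum_i(\wt x_i+\wt V_i)+\wt U_{i_0},
\end{equation}
where the sums are over the block. Note that $\wt x_i$ contains the guest process of the original system. This choice makes the following comparison exact.

\begin{lemma}\label{lem:compare}
For each station $i$ of the block, $Q_i\le\wt Q_i$ and $\Delta\wt U_i\le\Delta U_i$ at all times.
\end{lemma}

\begin{proof}
We use induction on $i$ from $i_1$ to $i_0$ and, for fixed $i$, on the jump times. Since $\Delta x_i\le\Delta\wt x_i$, it suffices to check that
\[
Q_i(t-)-\Delta H_i(t)\le\wt Q_i(t-)-\Delta\wt H_i(t).
\]
This is clear unless $\Delta\wt H_i(t)=1$ and $Q_i(t-)=\wt Q_i(t-)>c$. In that case $t$ is a point of $U_{i+1}$, so $Q_{i+1}(t-)=0$. By the switching rule, a guest is in service at station $i+1$ just before $t$. Hence $\Delta H_i(t)=1$.
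\end{proof}

\subsection{Auxiliary lemmas}

The first lemma bounds the waste from below.

\begin{lemma}\label{lem:lower}
If the system is stable and $1/2\le\lambda\le2$, then, for a constant $C$ depending only on $c$,
\[
q_n^{3/2}\le C\big(v_n+(\lambda-1)^+\big),\qquad 1\le n\le k-2.
\]
\end{lemma}

\begin{proof}
Let $i=k-n-1$, $q=q_n$, $x=Q_i+Q_{i|i+1}$ and $y=Q_{i+1}$. For $j\ge c+2$, level crossing gives $\lambda\PP(x=j-1)=\PP(x=j)+\PP(x=j,y=0)$. Summing, we get
\[
\PP(x>j,\,y=0)=\lambda\PP(x=j)+(\lambda-1)\PP(x>j),\qquad j\ge c+1.
\]
Let $M=\lceil4/q\rceil+c$. Some $j\in[M,2M]$ satisfies $\PP(x=j)\le1/M$, and therefore
\begin{equation}\label{eq:level}
\PP(x\le2M,\,y=0)\ge q/2-(\lambda-1)^+ .
\end{equation}

Write $y=r\cos\psi$ and $x=r\sin\psi$. Put $R=100M$ and
\[
f_1=r^{1/2}\cos\frac\psi2,\qquad f_2=r^{1/4}\cos\Big(\frac\psi3+\frac\pi{30}\Big),\qquad f=f_1+f_2-\frac y{4\sqrt R}.
\]
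The function $f_1$ is harmonic, with $\partial_xf_1=\frac12r^{-1/2}\sin\frac\psi2$ and $\partial_yf_1=\frac12r^{-1/2}\cos\frac\psi2$. In particular, $\partial_xf_1=0$ on $\{x=0\}$ and $(\partial_y-\partial_x)f_1=0$ on $\{y=0\}$. For $f_2$, we have $\partial_yf_2\ge0$ and, for an absolute constant $\kappa>0$,
\[
\nabla^2f_2\le-\kappa r^{-7/4},\qquad \partial_xf_2\big|_{x=0}\le-\kappa r^{-3/4},\qquad(\partial_y-\partial_x)f_2\big|_{y=0}\le-\kappa r^{-3/4}.
\]
The last inequality uses $\tan(\pi/5)<3/4$. For $0<r\le R$, we also have $f\ge0.45\sqrt r$ and $\partial_yf\ge0.1r^{-1/2}$.

Let $\mathcal L$ be the generator of the chain. If moves out of station $i+1$ are ignored, it acts on functions of $(x,y)$ as
\begin{align*}
\mathcal L_0f={}&\lambda\big[f(x+1,y)+f(x,y+1)-2f(x,y)\big]+1(y>0)\big[f(x,y-1)-f(x,y)\big]\\
&+\big(1(Q_i>0)+1(y=0,Q_{i|i+1}=1)\big)\big[f(x-1,y)-f(x,y)\big].
\end{align*}
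For $\lambda=1$ and large $r$, Taylor's formula gives
\[
\mathcal L_0f=\begin{cases}
\nabla^2f_2+O(r^{-5/2}),&Q_i>0,\ y>0,\\
\partial_xf_2(0,y)+O(r^{-3/2}),&Q_i=0\ (\text{so }x\le1),\\
(\partial_y-\partial_x)f_2-(4\sqrt R)^{-1}+O(r^{-3/2}),&y=0.
\end{cases}
\]
For $r\le R$, the bracket multiplying $\lambda$ is bounded and is at least $0.1r^{-1/2}-O(r^{-3/4})$. Hence there is $r_0$, depending only on $c$, such that
\[
\mathcal L_0f\le-\frac{1(y=0)}{4\sqrt R}+C(\lambda-1)^+,\qquad r_0\le r\le R.
\]

Let $F=\min(f,\sqrt R/3)$ for $r\le R$, and $F=\sqrt R/3$ otherwise. It is nondecreasing in $y$, so $\mathcal LF\le\mathcal L_0F$. Where $F=\sqrt R/3$, we have $\mathcal L_0F\le0$. Elsewhere, $r<0.6R$ and $\mathcal L_0F\le\mathcal L_0f$. Since $0\le F\le2\sqrt r$ at lattice points, the latter case includes all states with $r\le2M$. Thus $\E\mathcal LF=0$ yields
\[
\frac{\PP(x\le2M,\,y=0)}{4\sqrt R}\le C\,\PP(r<r_0)+C(\lambda-1)^+ .
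\]
From any state with $r<r_0$, the chain has $x=y=0$ at time one with probability at least $1/C$. By stationarity, $\PP(r<r_0)\le Cv_n$. The lemma now follows from \eqref{eq:level} and $R\le C/q$.
\end{proof}

We next bound the waste in the reference system from above. For $\eta>0$, $a\in(0,1/4]$ and a block of $m$ stations, put
\begin{equation}\label{eq:p}
p=am^{-2-\eta},\qquad W=\frac m{p^2},\qquad \beta=\frac1{4p}=\frac{pW}{4m}.
\end{equation}
Let $\{\mathcal F_t\}$ be the filtration generated by all the Poisson processes.

\begin{lemma}\label{lem:waste}
There is $a_0\in(0,1/4]$, depending only on $c$ and $\eta$, such that the following holds if $a\le a_0$ and $\sum_i|\theta_i|\le2p$. For every station $i$ of the block and every finite stopping time $\sigma$,
\begin{equation}\label{eq:waste}
\E\big[\wt V_i(\sigma+W)-\wt V_i(\sigma)\,\big|\,\mathcal F_\sigma\big]\le\beta .
\end{equation}
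If the system is stable, then also
\begin{equation}\label{eq:idle}
\PP(Q_{i_0}=0)\ge\sum_i\theta_i-p/4 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\wt V_{i_1}=0$, let $i<i_1$. By Lemma~\ref{lem:compare}, a point $t$ of $\wt V_i$ is a point of $N_{i+1}$. At this point $\Delta\wt x_{i+1}=-1$, $\Delta\wt H_{i+1}=0$ and $\Delta\wt U_{i+1}=1$, so $\wt Q_{i+1}(t-)=0$. Hence the left side of \eqref{eq:waste} is at most
\[
\int_0^W\PP\big(\wt Q_i(\sigma+u)+\wt Q_{i+1}(\sigma+u)\le c\,\big|\,\mathcal F_\sigma\big)\,du .
\]
By \eqref{eq:ref} and Lemma~\ref{lem:map}, $\wt Q(\sigma+\cdot)\ge\Gamma(\wt x(\sigma+\cdot)-\wt x(\sigma))$. The inputs on the right differ by at most one from the increments of $A_j+A_j'-N_j$ after $\sigma$. We apply Proposition~\ref{pro:corner}, conditionally on $\mathcal F_\sigma$, to stations $i,\ldots,i_1$ at time $u$, with $3\sqrt{m/u}\ge3p$ in place of $p$. The integral is then at most
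\[
Cm^\eps\int_0^W(m/u)^{3/4-\eps/2}\,du\le Cm^\eps Wp^{3/2-\eps}\le C\beta\,m^{1+\eps}p^{1/2-\eps}.
\]
Choose $\eps$ so small that $(2+\eta)(1/2-\eps)\ge1+\eps$, and then choose $a_0$ small. This proves \eqref{eq:waste}.

By Lemma~\ref{lem:compare} and \eqref{eq:ref}, $U_{i_0}\ge-\sum_i(\wt x_i+\wt V_i)$. Take expectations at time $jW$, divide by $jW$ and let $j\to\infty$. Since $\E U_{i_0}(t)=\int_0^t\PP(Q_{i_0}(u)=0)\,du$, we obtain \eqref{eq:idle}.
\end{proof}

\begin{lemma}\label{lem:mean}
Suppose that the system is stable, that $a\le a_0$, and that $0\le\theta_{i_0}\le\cdots\le\theta_{i_1}$ with $\sum_i\theta_i=p$. Then $\sum_{i=i_0}^{i_1}\E Q_i\le Cm^{1+\eta}/p$, where $C$ depends only on $\eta$.
\end{lemma}

\begin{proof}
Fix $t=jW$, and let $X_i^\circ(s)$ be the centered increment of $A_i+A_i'-N_i$ over $(t-s,t]$. For nondecreasing $(s_i)$, we have $\sum_i\theta_is_i\ge(p/m)\sum_is_i$. Hence Lemma~\ref{lem:compare}, \eqref{eq:ref} and \eqref{eq:sup} give
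\begin{equation}\label{eq:split}
\sum_iQ_i(t)\le m+S+\sum_i\sup_{s\le t}\Big(\wt V_i(t)-\wt V_i(t-s)-\frac{ps}{2m}\Big),
\end{equation}
where $S$ is the supremum of $\sum_i\big(X_i^\circ(s_i)-ps_i/(2m)\big)$ over nondecreasing $(s_i)$ in $[0,t]$.

We first bound the last sum. Fix $i$, and let $\xi_j=\wt V_i(jW)-\wt V_i((j-1)W)$. Given $\mathcal F_{(j-1)W}$, it has mean at most $\beta$. Applying \eqref{eq:waste} at each of the points which it counts, we see that its conditional second moment is at most $\beta(1+2\beta)\le3\beta^2$. Put $w_0=0$ and $w_j=(w_{j-1}+\xi_j-2\beta)^+$. The $i$-th supremum in \eqref{eq:split} is at most $w_j+2\beta$, and
\[
\E w_j^2\le\E w_{j-1}^2-2\beta\,\E w_{j-1}+7\beta^2 .
\]
Thus the Ces\`aro averages over $j$ of the expected last sum in \eqref{eq:split} are at most $6\beta m$.

To bound $S$, divide the block into the groups $I_l=\{i:2^l\le i_1-i+1<2^{l+1}\}$. There are at most $1+\log_2m$ of them, and $\sum_is_i\ge\frac12\sum_l|I_l|\max_{i\in I_l}s_i$. For a group of size $n$, let $T(s)$ be the supremum of $\sum X_i^\circ(s_i)$ over its nondecreasing sequences in $[0,s\wedge t]$. This group contributes at most $\sup_s\big(T(s)-nps/(4m)\big)$ to $S$. Put $K=m^{\eta/4}$. By Proposition~\ref{pro:kmt} and Lemma~\ref{lem:G}(ii) in the appendix,
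\[
\|T(s)\|_4\le C\Big(K\sqrt{ns}+n\log(2+s)+p\sqrt s\Big)\le CK\sqrt{ns},\qquad s\ge n,
\]
where the term $p\sqrt s$ accounts for replacing the variance rates $2-\theta_i$ by $2$. Let $s_*=K^2m^2/(np^2)\ge n$. Using $(T-b)^+\le T^4/b^3$, the mean contribution of the group is at most
\[
\E T(s_*)+\sum_{u\ge0}\frac{\E\,T(2^{u+1}s_*)^4}{\big(2^us_*np/(4m)\big)^3}\le\frac{CK^2m}p .
\]
Hence $\E S\le Cm^{1+\eta}/p$. Since $Q_i(jW)$ converges in distribution to $Q_i$, Fatou's lemma completes the proof.
\end{proof}

\subsection{The proof of Theorem~\ref{thr:main}}

We first prove the two bounds which do not involve $\eps$. By \eqref{eq:flow} and Lemma~\ref{lem:lower}, there is $b\in(0,2/3]$, depending only on $c$, such that
\[
q_{n+1}\le q_n-bq_n^{3/2}+\delta,\qquad n\ge1.
\]
Put $e_n=\big(q_n-(\delta/b)^{2/3}\big)^+$. Because $q-bq^{3/2}$ is increasing on $[0,1]$ and $q^{3/2}$ is superadditive, we have $e_{n+1}\le e_n-be_n^{3/2}$. This implies $e_{n+1}^{-1/2}\ge e_n^{-1/2}+b/2$, so $e_n\le Cn^{-2}$. The upper bound in \eqref{eq:main1} follows.

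For $i=k-n$, level crossing gives $\PP(Q_i=j+1)\le\lambda\PP(Q_i=j)$, with equality for $j=0$. Hence $q_n\le2/3$ and $\PP(Q_i=j)\le q_n$ for all $j$. Therefore
\[
\E Q_i\ge\sum_{j\ge1}(1-jq_n)^+\ge\frac12\Big(\frac1{q_n}-1\Big)\ge\frac1{6q_n}\ge\frac{h_n}C .
\]
Summing over $k/2\le n\le k-1$ gives the lower bound in \eqref{eq:main2}.

For the remaining bounds, let $\eta=\eps$ and $a=\min(a_0,1-\lambda_*)$. Call a block of $m$ stations admissible if it contains station $k$, or if $\delta>0$ and $m\ge\delta^{-1/3}$. If it contains station $k$, take $\theta=(0,\ldots,0,p)$. Otherwise, take $\theta_i=p/m\le\delta$ for all $i$. In both cases $\theta_i\le1-\lambda_i$, and Lemmas~\ref{lem:waste} and \ref{lem:mean} give
\[
\PP(Q_{i_0}=0)\ge\tfrac34am^{-2-\eps},\qquad\frac1m\sum_{i=i_0}^{i_1}\E Q_i\le C_\eps m^{2+2\eps}.
\]
The block with $i_0=k-n$ and $m=\min(n+1,\lceil\delta^{-1/3}\rceil)\le2\sqrt{h_n}$ is admissible. This proves the lower bound in \eqref{eq:main1}. Finally, the whole system is covered by at most $2k/m$ admissible blocks of size $m=\min(k,\lceil\delta^{-1/3}\rceil)\le2\sqrt{h_k}$. This proves the upper bound in \eqref{eq:main2}. \qed

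\section{Overloaded cascade system}

We now let all stations but the last be overloaded. By Lemma~\ref{lem:basic}, only finitely many of them can be supported. The lemmas of Section~4 tell us how many.

\begin{theorem}\label{thr:over}
Under Assumption~\ref{ass:model}, let $\lambda=1+\delta$ with $0<\delta\le1$, and let $k(\delta)$ be the largest $k$ for which the $k$-station system is stable. For every $\eps>0$,
\[
C_\eps^{-1}\delta^{-1/3+\eps}\le k(\delta)\le C\delta^{-1/3},
\]
where $C$ depends only on $c$, and $C_\eps$ depends only on $c$, $\lambda_*$ and $\eps$.
\end{theorem}

\begin{proof}
Suppose that the system with $2n+1$ stations is stable, where $n\ge1$. By \eqref{eq:flow} and Lemma~\ref{lem:lower},
\[
q_j-q_{j+1}=\delta+v_j\ge\max\big(\delta,\,bq_j^{3/2}\big),\qquad 1\le j<2n,
\]
for some $b>0$ depending only on $c$. As in Section~4.3, $q_n\le Cn^{-2}$. Hence $0<q_{2n}\le Cn^{-2}-n\delta$, which gives the upper bound.

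For the lower bound, let $\eta=\eps$ and $a=\min(a_0,1-\lambda_*)$ in \eqref{eq:p}. Suppose that the $m$-station system is stable and that $m\delta\le p/4$. Take this whole system as the block, with $\theta=(-\delta,\ldots,-\delta,p)$. Then \eqref{eq:idle} gives $q_{m-1}\ge p/2>\delta$, so the $(m+1)$-station system is stable by Lemma~\ref{lem:basic}. The one-station system is stable, and the induction continues as long as $m^{3+\eps}\le a/(4\delta)$.
\end{proof}

\section{Concluding remarks}

The rate $\lambda_*$ enters the proof of Theorem~\ref{thr:main} only through blocks which contain station $k$. Hence the exponent $2/3$ also applies when all $k$ stations have arrival rate $1-\delta$, with $0<\delta\le1/2$. Indeed, covering stations $1,\ldots,k-1$ by blocks of size $\lceil\delta^{-1/3}\rceil$ shows that every limit point of $k^{-1}\sum_i\E Q_i$ as $k\to\infty$ lies between $C^{-1}\delta^{-2/3}$ and $C_\eps\delta^{-2/3-\eps}$.

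We have not determined whether $\eps$ can be removed from the theorems. The staircase maxima in the appendix contain a divergent slowly varying factor, so logarithmic corrections are possible. Equal service rates give the boundary operator $\partial_y-\partial_x$, which is the source of the power $3/2$, and we make no claim for unequal rates. The extension to the renewal arrivals and general service times of \cite{MM23} is also left open.

\appendix
\section{Appendix: the corner estimate}

Let $B_1,B_2,\ldots$ be independent standard Brownian motions. For an interval $I$ of indices and $0\le a\le b$, define
\[
T_I(a,b)=\max\Big\{\sum_{i\in I}B_i(s_i):\ (s_i)\text{ is nondecreasing in }[a,b]\Big\},
\]
with $T_\emptyset=0$. Put $G(n)=n^{-1/2}\,\E T_{[1,n]}(0,1)$. By scaling, $\E T_I(a,b)=G(|I|)\sqrt{|I|(b-a)}$. By Gaussian concentration, $T_I(a,b)-\E T_I(a,b)$ is sub-Gaussian with variance parameter $|I|b$.

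\subsection{Maxima over staircases}

The following quantity measures how far $T$ is from a multiple of the square root of the area:
\[
\Delta(n,t)=\frac1{\sqrt{nt}}\ \sup_{I\subset[1,n],\ 0\le a\le b\le t}\Big|\frac{T_I(a,b)}{G(n)}-\sqrt{|I|(b-a)}\Big| .
\]
Its distribution does not depend on $t$.

\begin{lemma}\label{lem:G}
As $n\to\infty$, {\rm(i)} $G(n)\to\infty$, {\rm(ii)} $\|T_{[1,n]}(0,1)\|_4=n^{1/2+o(1)}$, and {\rm(iii)} $\E\Delta(n,1)\to0$.
\end{lemma}

\begin{proof}
Regard $n^{-1/2}B_i(s)$ as the white noise of $[\frac{i-1}n,\frac in]\times[0,s]$. Proposition~\ref{pro:dudley} and monotone convergence give $G(2^j)\to\infty$. The function $\phi(n)=\sqrt nG(n)$ is nondecreasing, because we may take $s_1=0$. This proves (i).

Fix integers $K,M\ge1$. Giving the same time to $K$ consecutive indices shows that $\phi(Kn)\ge\sqrt K\phi(n)$. Conversely, split $[1,Kn]$ into $K$ groups of size $n$. For any nondecreasing sequence in $[0,1]$, the times of these groups lie in $K$ intervals with endpoints in $M^{-1}\mathbb Z$ and total length at most $1+2K/M$. There are finitely many such intervals, so concentration and the Cauchy--Schwarz inequality give
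\[
\phi(Kn)\le\phi(n)\sqrt{K(1+2K/M)}+C_{K,M}\sqrt n .
\]
By (i), $\phi(Kn)/\phi(n)\to\sqrt K$ for every $K$. Now place $n$ and $n'$ between consecutive multiples of $\lfloor n/M\rfloor$, with $M$ large. Since $\phi$ is monotone, $G(n')/G(n)\to1$ uniformly for $n'/n$ in compact subsets of $(0,\infty)$. In particular $G(n)=n^{o(1)}$, and (ii) follows by concentration.

For (iii), let $\zeta=\sup_{I\subset[1,n],\,s\le1}|\sum_{i\in I}B_i(s)|$. Comparison with the Brownian sheet gives $\E\zeta\le C\sqrt n$. We have $T_I(a,b)\ge-\zeta$. Moreover,
\[
T_I(a,b)\le T_{I'}(a',b')+2\zeta\qquad\text{if }I\times[a,b]\subset I'\times[a',b'],
\]
as is seen by giving the additional indices the times $a$ and $b$. Take a $K\times K$ grid of nearly equal cells in $[1,n]\times[0,1]$. Every rectangle lies between two grid rectangles whose areas differ by $O(n/K)$, the inner one possibly being empty. Applying concentration to the grid rectangles, we obtain, for $n\ge K$,
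\[
\E\Delta(n,1)\le\frac C{\sqrt K}+\frac{C_K}{G(n)}+\max_{n/(2K)\le n'\le n}\Big|\frac{G(n')}{G(n)}-1\Big| .
\]
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Nested boxes}

An $L$-chain is a sequence of distinct pairs $(n_j,t_j)\in\{1,2,4,\ldots,2^L\}^2$ which is nondecreasing in both coordinates. Put $G_D=\inf_{n\ge D}G(n)$.

\begin{lemma}\label{lem:chain}
Let $\chi>0$. For all sufficiently large $D$ and every $L\ge1$, with probability at least $1-e^{-L}$, every $L$-chain with all $n_j\ge D$ satisfies $\sum_j\Delta(n_j,t_j)\le\chi L$.
\end{lemma}

\begin{proof}
A chain is a subset of a monotone lattice path with $2L+1$ points. Hence it has at most $3L$ terms, and there are at most $32^L$ chains. Fix one of them. By Lemma~\ref{lem:G}, its sum has mean at most $\chi L/2$ if $D$ is large.

Let $e_j$ be the indicator of $[1,n_j]\times[0,t_j]$, normalized in $L^2(\mathbb N\times\mathbb R_+)$. Adding $\int_0^\cdot g(i,s)\,ds$ to each $B_i$ changes $\Delta(n_j,t_j)$ by at most $\langle|g|,e_j\rangle/G_D$. The areas of the boxes at least double at each step, so $\langle e_j,e_l\rangle\le2^{-|j-l|/2}$ and $\|\sum_je_j\|^2\le18L$. The sum is therefore Lipschitz for the Cameron--Martin norm, with constant $\sqrt{18L}/G_D$. By Gaussian concentration, it exceeds $\chi L$ with probability at most $\exp(-\chi^2G_D^2L/144)$. Since $G_D\to\infty$, a union bound completes the proof.
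\end{proof}

\subsection{A fixed number of stations}

\begin{lemma}\label{lem:fixed}
For $d\ge2$ and $\gamma\in(0,1/4)$, there is $C=C(d,\gamma)$ such that
\[
\PP\big(T_{[1,d]}(0,t)-T_{[3,d]}(0,t)\le h\big)\le C(h^2/t)^{3/4-\gamma},\qquad h,t>0 .
\]
\end{lemma}

\begin{proof}
By scaling, we may take $h=1$ and $t\ge1$. Let $Z=\Gamma(B_1,\ldots,B_d)$. By \eqref{eq:sup}, the probability equals $\PP(Z_1(t)+Z_2(t)\le1)$. It is nonincreasing in $t$ by Lemma~\ref{lem:map}(iii).

Let $\alpha=\frac12+2\gamma$. For $x,y\ge0$, write $1+y=r\cos\psi$ and $x=r\sin\psi$, and put $\varphi=r^\alpha\cos(\alpha'\psi)$. For $\alpha'=\alpha$,
\[
(\partial_y-\partial_x)\varphi=\alpha r^{\alpha-1}\big(\cos((1-\alpha)\psi)-\sin((1-\alpha)\psi)\big)\ge r^{\alpha-1}/C,
\]
because $(1-\alpha)\pi/2<\pi/4$. Fix $\alpha'<\alpha$ so close to $\alpha$ that this lower bound persists. Then $\nabla^2\varphi=(\alpha^2-\alpha'^2)r^{\alpha-2}\cos(\alpha'\psi)>0$. Moreover, $\partial_x\varphi(0,y)=0$ and $|\nabla\varphi|\le C(1+y)^{\alpha-1}$. For $i<d$, put
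\[
a_i=\E\int_0^t(1+Z_i)^{\alpha-1}\,dY_{i+1},\qquad b_i=\int_0^t\PP(Z_i(s)+Z_{i+1}(s)\le1)\,ds,
\]
and put $a_d=0$. Apply It\^o's formula to $\varphi(Z_i,Z_{i+1})$, noting that $Y_j$ increases only when $Z_j=0$. The $dY_i$ term vanishes, the $dY_{i+1}$ term has mean at least $a_i/C$, and the $dY_{i+2}$ term has mean at least $-Ca_{i+1}$. The Laplacian term has mean at least $b_i/C$. Since $\E\varphi(Z_i(t),Z_{i+1}(t))\le Ct^{\alpha/2}$, we get
\[
a_i+b_i\le Ct^{\alpha/2}+Ca_{i+1}.
\]
Induction gives $b_1\le Ct^{\alpha/2}$. By monotonicity in $t$, the probability in question is at most $b_1/t\le Ct^{-3/4+\gamma}$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:corner}}

We may assume that $p$ is small and that $m\le p^{-2/\eps}$, since \eqref{eq:corner} is trivial otherwise. Fix $\gamma\in(0,1/4)$ such that
\begin{equation}\label{eq:gamma}
(2-\gamma)(\tfrac34-\gamma)(1-\gamma)>\tfrac32-\eps .
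\end{equation}
Put $\tau=p^{-2+\gamma}$, $\ell=\log^2(1/p)$ and $L=\lceil\log_2(16m/p^2)\rceil$. Then $e^{-L}\le p^2$ and $L\le C\log(1/p)$, where $C$ depends only on $\eps$.

Let $f_i(s)=(x_i(t)-x_i(t-s))/\sqrt2$. Apply Proposition~\ref{pro:kmt} to the time-reversed Poisson processes, on an extension of the probability space. Outside an event of probability at most $p^2$, we obtain
\begin{equation}\label{eq:couple}
\big|f_i(s)-B_i(s)+\theta_is/\sqrt2\big|\le\ell\big(1+|\theta_i|\sqrt s\big),\qquad i\le m,\ s\le9m/p^2 .
\end{equation}
The term $|\theta_i|\sqrt s$ accounts for the variance rate $2-\theta_i$ of $X_i$. Let $(s_3,\ldots,s_m)$ attain the supremum in \eqref{eq:sup} for $j=3$; it is attained because the $x_i$ are step functions.

\medskip\noindent{\it Step 1: few coordinates of the maximizer are small.}
We claim that there is $D=D(\eps)$ such that, outside a further event of probability at most $p^2$, fewer than $D$ of the $s_i$ are at most $\tau$. In this step only, we relabel the indices $3,\ldots,m$ as $1,\ldots,m'$. We work on the event of Lemma~\ref{lem:chain} for the relabelled Brownian motions, with $\chi$ and $D$ chosen below.

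Consider the staircase formed by the points $(d,u)$ with $1\le d\le m'$ and $s_d\le u\le s_{d+1}$, where $s_{m'+1}=\infty$. If the claim fails, it contains a point $(d_0,u_0)$ with $d_0\ge D$ and $u_0=\tau$. Along the staircase, the area $d\cdot u$ grows continuously or by jumps of a factor at most $2$. We can therefore choose successive points $(d_j,u_j)$ on it, each with an area between $4$ and $8$ times that of the previous one.

Let $J$ be the first index with $u_J/d_J\ge p^{-2}$, and let $j_0<J$ be the last index before it with $u_{j_0}/d_{j_0}\le\tau$. Then
\[
\tau<u_j/d_j\le8p^{-2},\qquad j_0<j\le J .
\]
Fix such a $j$, and write $(d,u)=(d_j,u_j)$ and $(d',u')=(d_{j-1},u_{j-1})$. Note that $u\le8m/p^2\le t$. By \eqref{eq:couple}, for any $r_1,\ldots,r_d\in[0,u]$,
\[
\Big|\sum_{i\le d}\big(f_i(r_i)-B_i(r_i)\big)\Big|\le d\ell+\ell p\sqrt u+pu\le5\sqrt{du}.
\]
The maximizer cannot be improved by replacing $s_1,\ldots,s_d$ with another nondecreasing sequence in $[0,u]$. Hence
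\begin{equation}\label{eq:opt}
\begin{aligned}
T_{[1,d]}(0,u)&\le\sum_{i\le d}B_i(s_i)+10\sqrt{du}\\
&\le T_{[1,d']}(0,u')+T_{[d'+1,d]}(u',u)+10\sqrt{du}.
\end{aligned}
\end{equation}

Round $d_j$ and $u_j$ up to powers of two, $n_j$ and $t_j$. Since $d_ju_j\le n_jt_j<4d_ju_j$, these pairs are distinct and form an $L$-chain. Put $a_j=d'/d$ and $b_j=u'/u$, which lie in $[1/8,1]$. Dividing \eqref{eq:opt} by $G(n_j)\sqrt{du}$ gives
\[
1-\sqrt{a_jb_j}-\sqrt{(1-a_j)(1-b_j)}\le6\Delta(n_j,t_j)+10/G_D .
\]
The left side is at least $\frac12(\sqrt{a_j}-\sqrt{b_j})^2\ge\frac1{64}\log^2(a_j/b_j)$. The ratio $u_j/d_j$ changes by the factor $a_j/b_j$ at step $j$, and it grows by a factor at least $p^{-\gamma}$ from $j_0$ to $J$. There are at most $3L$ steps, so the Cauchy--Schwarz inequality yields
\[
\gamma\log\frac1p\le\sum_{j=j_0+1}^J\Big|\log\frac{a_j}{b_j}\Big|\le8L\sqrt{18\chi+90/G_D}.
\]
Since $L\le C\log(1/p)$, this is impossible if we first choose $\chi$ small and then $D$ large, both depending only on $\eps$. The claim is proved.

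\medskip\noindent{\it Step 2: reduction to at most $D+1$ stations.}
Return to the original labels. Let $d$ be the largest index with $s_d\le\tau$, and let $d=2$ if there is none. By Step~1, $d\le D+1$. In \eqref{eq:sup} for $j=1$, keep $s_{d+1},\ldots,s_m$ and optimize the first $d$ times in $[0,\tau]$. Subtracting \eqref{eq:sup} for $j=3$, we find
\[
\frac{Z_1(t)+Z_2(t)}{\sqrt2}\ge T^f_{[1,d]}(0,\tau)-T^f_{[3,d]}(0,\tau),
\]
where $T^f$ is defined as $T$, with $f_i$ in place of $B_i$. Define $\widehat T$ similarly from $\widehat B_i(s)=B_i(s)-\theta_is/\sqrt2$. By \eqref{eq:couple}, $|f_i-\widehat B_i|\le2\ell$ on $[0,\tau]$. With $h=c+4(D+1)\ell$, it follows that
\[
\PP\big(Z_1(t)+Z_2(t)\le c\big)\le2p^2+\sum_{d=2}^{m\wedge(D+1)}\PP\big(\widehat T_{[1,d]}(0,\tau)-\widehat T_{[3,d]}(0,\tau)\le h\big).
\]
Because $\tau\sum_i\theta_i^2\le1$, each moment of the Cameron--Martin density of $\widehat B$ on $[0,\tau]$ is bounded by a constant. By H\"older's inequality and Lemma~\ref{lem:fixed}, each term of the sum is at most $C(h^2/\tau)^{(3/4-\gamma)(1-\gamma)}$. By \eqref{eq:gamma}, this is at most $Cp^{3/2-\eps}$, which proves \eqref{eq:corner}. \qed

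\end{document}
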